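# Finite-Sample Inference in Nonparametric Triangular Models with Independent, Arbitrarily Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a confidence set for the entire structural function in the model $y=g_0(x)+\varepsilon$, $x=\Pi_0(z)+v$, where $z$ is independent of $(\varepsilon,v)$. Coverage holds at every sample size, with no condition on instrument strength, the reduced form, the control function or the error distribution. The construction uses a moment restriction from which the reduced form cancels and in which the control function becomes an intercept. A working first stage affects power but not validity.

We then bound the radius of the set for scalar $x$, an $s$-smooth $g_0$, and a reduced form of order $n^{-\delta}$ with $0<\delta<1/2$. The working first stage has the same order and is correlated with the true one. Distance is $L^2$ on an interior interval, up to a constant. If the density of $v$ has a jump or kink of order at most $s$, as under a standard compact support assumption, then under regularity conditions the radius is of order $n^{\delta-1/2}+n^{-s/(2s+1)}$ plus a first-stage term. That term does not affect the rate when $\delta\ge 1/(2s+2)$, even with a misspecified linear first stage. The first two terms cannot be improved even if $\Pi_0$ is known. With nonsingular jointly normal errors and a continuous instrument, the same set has radius of order $(\log n)^{-s/2}$, and no set that is valid for all reduced forms does better.

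*Keywords:* Triangular models, weak instruments, control functions, Anderson–Rubin test, honest confidence sets, minimax rates.

*JEL Classification Numbers:* C12, C14, C36.

# 1 Introduction

In linear instrumental variables (IV) models, the test of Anderson and Rubin (1949) is valid however weak the instruments are and however badly the first stage is specified. The control function method of Newey, Powell and Vella (1999, henceforth NPV) has neither property. It recovers a nonparametric structural function from an additive regression on $x$ and the first-stage residual. The two regressors are nearly collinear when the instruments are weak, and the second is wrong when the first stage is wrong.

Han (2012, 2020) initiated the study of weak instruments in this model by letting the reduced form flatten at rate $n^{-\delta}$. The error bound in Han (2012) is $n^\delta$ times the sum of the usual first- and second-stage nonparametric rates, and its conditions require $\delta<1/4$. That paper leaves open whether inference can be made robust to arbitrarily weak instruments. It also warns against linear first stages, and counts freedom from ill-posedness as an advantage of the triangular model.

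We solve the inference problem when the instrument is independent of the errors, and use the solution to examine the other two points. There are three contributions.

First, we show that the model can be analyzed without its first stage. For each frequency $t$, every variable of the form $a(z)e^{it'x}$ is a valid instrument, although it involves $x$, provided that the structural equation is given an intercept depending on $t$. Under a mild condition on $v$, these restrictions identify everything that the control function equation identifies (Theorem 3.1). They yield an Anderson–Rubin statistic whose null expectation is at most the number of instruments used at each frequency. This gives finite-sample coverage for every reduced form, including ones with unobserved heterogeneity that is independent of the errors (Theorem 4.1). Under the mean restrictions of NPV alone, tests with this robustness have no power (Proposition 4.2).

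Second, we show that robustness can be free in terms of rates. Take scalar $x$, an $s$-smooth structural function and $0<\delta<1/2$. Suppose the density of $v$ has a jump or kink of order at most $s$ and the control function is correspondingly regular. The radius of our set is then of order
$$\rho_n=n^{\delta-1/2}+n^{-s/(2s+1)} \tag{1.1}$$
under a condition on the working first stage (Theorem 5.1 and Corollary 5.2). For $\delta\ge1/(2s+2)$, the working first stage need only have the right order of magnitude and be correlated with the true one. For smaller $\delta$, it suffices that it be accurate to order $n^{-1/(2s+1)}$ and that the reduced form have an absolutely continuous component. The rate (1.1) is optimal even with a known reduced form (Theorem 6.1). It is the sum of the linear IV rate and the rate of regression without endogeneity.

Third, we show that smooth errors make robustness costly. With nonsingular jointly normal errors and a continuous instrument, every confidence set that is valid for all reduced forms has radius at least of order $(\log n)^{-s/2}$, however strong the instrument (Theorem 6.2). Ours attains this rate for $0<\delta<1/2$ (Theorem 5.3). In the normal case, therefore, the well-posedness of the triangular model depends on prior restrictions on the first stage.

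Several ingredients have precedents. At a fixed frequency our statistic is a smallest canonical correlation, as in Anderson (1951) and the subset Anderson–Rubin test studied by Guggenberger, Kleibergen, Mavroeidis and Chen (2012). Integration over exponential instruments is due to Bierens (1982), and Antoine and Lavergne (2023) use it for robust inference in linear IV models. Their exponentials are functions of $z$. Cancelling an unknown factor between two Fourier transforms is familiar from measurement error models (Schennach (2004)). Permutation tests (Imbens and Rosenbaum (2005)) are also valid in finite samples, but use only the independence of $\varepsilon$ and $z$. Our rates come from using the triangular structure as well.

Jiang, Fan and Fan (2010) observe that a nearly collinear additive model is approximately a varying coefficient model for a derivative, which can then be integrated. This idea underlies the first term of (1.1). Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) find higher-order robustness to nuisance errors under independent non-normal noise, and a barrier under normal noise, for a coefficient in a partially linear regression. Among recent papers, Han, Lane and Sokullu (2026) derive minimax estimation rates with weak instruments in the nonparametric IV model, which has no first-stage equation. Sunada (2026) gives bootstrap bands in triangular models under independence and strong instruments.

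Section 2 presents the model and Section 3 the moment restriction. Section 4 constructs the confidence set, Section 5 bounds its radius, and Section 6 gives lower bounds. Section 7 concludes. Proofs not given in the text are in the Appendix.

# 2 Model

We observe $(y_j,x_j,z_j)$, $j=1,\dots,n$, with $n\ge2$, from
$$y=g_0(x,z_1)+\varepsilon,\qquad x=\Pi+v, \tag{2.1}$$
where $x\in\mathbb R^{d_x}$ and $z_1$ is a subvector of $z\in\mathbb R^{d_z}$.

**Assumption A (Independence)** *The vectors $(z_j,\Pi_j,\varepsilon_j,v_j)$ are i.i.d., and $(z,\Pi)$ is independent of $(\varepsilon,v)$.*

The leading case is $\Pi=\Pi_0(z)$ for an unknown measurable function $\Pi_0$. In that case, for centered errors, Assumption A strengthens the restrictions
$$E[v|z]=0,\qquad E[\varepsilon|v,z]=E[\varepsilon|v]=\lambda_0(v) \tag{2.2}$$
used by NPV and Han (2012). Assumption A also allows $\Pi$ to depend on omitted instruments or random coefficients, so that $v$ cannot be recovered from $(x,z)$.

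We do not normalize the locations of the errors, so $g_0$ matters only up to a constant. Write
$$\phi(t)=E[e^{it'v}],\qquad \psi(t)=E[\varepsilon e^{it'v}],$$
the latter when $E|\varepsilon|<\infty$.

# 3 Identification

Since $e^{it'x}=e^{it'\Pi}e^{it'v}$, Assumption A gives
$$E[e^{it'x}|z]=\phi(t)E[e^{it'\Pi}|z],\qquad E[\varepsilon e^{it'x}|z]=\psi(t)E[e^{it'\Pi}|z]. \tag{3.1}$$
The reduced form enters both expressions through the same factor. Whenever $\phi(t)\neq0$, it follows that
$$E\big[\{y-g_0(x,z_1)-c(t)\}e^{it'x}\,\big|\,z\big]=0,\qquad c(t)=\psi(t)/\phi(t).$$
The control function has become the scalar $c(t)$, and the reduced form is absent. The usual nonparametric IV restriction is the case $t=0$.

To allow for zeros of $\phi$, we use a homogeneous version. Say that $g$ satisfies the *tilted restrictions* if, for every $t$, there is a nonzero $(c_1,c_2)\in\mathbb C^2$ such that
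$$E\big[\{c_1+c_2(y-g(x,z_1))\}e^{it'x}\,\big|\,z\big]=0\quad\text{a.s.} \tag{3.2}$$

**Theorem 3.1** *Suppose Assumption A holds and $E|\varepsilon|<\infty$.*

*(a) The function $g_0$ satisfies the tilted restrictions.*

*(b) Suppose also that $\Pi=\Pi_0(z)$ and that $\{t:\phi(t)\ne0\}$ is dense. Let $D=g_0(x,z_1)-g(x,z_1)$ be integrable. Then $g$ satisfies the tilted restrictions if and only if $D$ is almost surely a function of $v$.*

The functions described in (b) are exactly those that the equation $E[y|x,z]=g_0(x,z_1)+\lambda_0(v)$ cannot distinguish from $g_0$ (see NPV, Theorem 2.1). Eliminating the first stage thus loses no identifying information.

**Proof of Theorem 3.1:** For (a), use (3.1) with $(c_1,c_2)=(-\psi(t),\phi(t))$ if $\phi(t)\ne0$, and with $(1,0)$ otherwise.

For (b), if $D=\gamma(v)$, apply (a) to the model with structural function $g$ and error $\varepsilon+\gamma(v)$. Conversely, dividing (3.2) by $e^{it'\Pi_0(z)}$ gives
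$$c_1\phi(t)+c_2\psi(t)+c_2E[De^{it'v}|z]=0.$$
If $\phi(t)\neq0$, then $c_2\ne0$, so $E[De^{it'v}|z]$ is almost surely constant. The constant is $E[\gamma(v)e^{it'v}]$, where $\gamma(v)=E[D|v]$. Apply this on a countable dense set of such $t$ and use continuity in $t$. For almost every $z$, the finite signed measures
$$(g_0-g)(\Pi_0(z)+u,z_1)F_v(du)\quad\text{and}\quad\gamma(u)F_v(du)$$
then have the same Fourier transform. Hence $D=\gamma(v)$ almost surely. □

# 4 Inference

## 4.1 An Anderson–Rubin Statistic

Choose a probability measure $w$ on $\mathbb R^{d_x}$ and a jointly measurable function $a_t(z)\in\mathbb C^k$. Both may be computed from an independent pilot sample, on which we condition.

Let $H_t$ be the $n\times k$ matrix with rows $e^{it'x_j}a_t(z_j)'$, and let $P_t$ be the orthogonal projection in $\mathbb C^n$ onto its column space. Let $B_g$ be the $n\times2$ matrix with rows $(1,\,y_j-g(x_j,z_{1j}))$. With the convention $0/0=0$, define
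$$R_g^2(t)=\min_{c\in\mathbb C^2\setminus\{0\}}\frac{\|P_tB_gc\|^2}{\|B_gc\|^2},\qquad AR(g)=(n-1)\int R_g^2(t)\,w(dt).$$
Each $R_g^2(t)$ solves a $2\times2$ eigenvalue problem. For a class $\mathcal G$ of candidate functions and $\alpha\in(0,1)$, set
$$\mathcal C_n=\{g\in\mathcal G:AR(g)\le k/\alpha\}. \tag{4.1}$$

**Theorem 4.1** *Under Assumption A, $E[AR(g_0)]\le k$. Consequently, if $g_0\in\mathcal G$, then $\Pr[g_0\in\mathcal C_n]\ge1-\alpha$ for every $n\geq2$.*

**Proof of Theorem 4.1:** Fix $t$. Take
$$c=\Big(-\sum_j\varepsilon_je^{-it'v_j},\ \sum_je^{-it'v_j}\Big)'$$
if the second entry is nonzero, and $c=(1,0)'$ otherwise. Put $\xi_j=(c_1+c_2\varepsilon_j)e^{-it'v_j}$. The vector $\xi$ is exchangeable, its entries sum to zero, and it is independent of $(z_j,\Pi_j)_{j\le n}$.

Let $U=\mathrm{diag}(e^{it'v_j})$, which is unitary. Let $P_t^0$ project onto the column space of the matrix with rows $e^{it'\Pi_j}a_t(z_j)'$. Then $P_t=UP_t^0U^*$ and $B_{g_0}c=U\xi$, so
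$$R^2_{g_0}(t)\le\|P_t^0\xi\|^2/\|\xi\|^2.$$

The matrix $\Omega=E[\xi\xi^*/\|\xi\|^2]$ is invariant under simultaneous permutations of rows and columns. It annihilates the vector $\mathbf 1$ of ones and has trace at most one. Therefore $\Omega=b(\mathrm{Id}-\mathbf 1\mathbf 1'/n)$ with $0\le b\le1/(n-1)$. By independence,
$$E[R_{g_0}^2(t)]\le E[\mathrm{tr}(P_t^0\Omega)]\le k/(n-1).$$
Integrate over $t$ and apply Markov's inequality. □

The theorem requires no moments, smoothness or identification, and places no limit on the dimensions of $x$ and $z$. By projection, it gives simultaneous confidence sets for all contrasts of $g_0$. The critical value is conservative.

## 4.2 The Role of Independence

If $\Pi_0$ and $\lambda_0$ are unrestricted, some strengthening of (2.2) is unavoidable.

**Proposition 4.2** *Let $x$ be scalar and omit $z_1$. Fix a measurable $g$. Suppose a test has level $\alpha$ under every model $y=g(x)+\varepsilon$, $x=\Pi_0(z)+v$ that satisfies (2.2) with measurable $\Pi_0$ and $\lambda_0$. Then it rejects with probability at most $\alpha$ under every distribution of $(y,x,z)$ that has a Lebesgue density and satisfies $E|x|+E|y-g(x)|<\infty$.*

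# 5 Rate of Convergence

From now on $x$ is scalar and $z_1$ is absent. Fix an integer $s\ge1$ and let
$$\mathcal G=\{g\in C^s(\mathbb R):\max_{0\le l\le s}\|g^{(l)}\|_\infty\le C_g\}.$$
For a nondegenerate compact interval $I$, define
$$\|d\|_I=\min_{c\in\mathbb R}\|d-c\|_{L^2(I)},\qquad \mathrm{rad}(\mathcal C)=\sup_{g\in\mathcal C}\|g-g_0\|_I,$$
with $\mathrm{rad}(\emptyset)=0$. Expectations and probabilities involving suprema are outer ones. Write $\langle t\rangle=(1+t^2)^{1/2}$.

The researcher chooses a *working first stage* $p=p(z)$, a number $\tau\in(0,1]$ with $|p|\le\tau$, and a cutoff $T\ge1$. We use (4.1) with $k=2$ and
$$a_t(z)=(1,e^{-itp(z)})',\qquad w(dt)\propto W(t)1\{|t|\le T\}\,dt,\qquad W(t)=1+\tau^{-2}\langle t\rangle^{-2}. \tag{5.1}$$
The two instruments are thus $e^{itx}$ and $e^{it\hat v}$, where $\hat v=x-p(z)$ is the working residual.

## 5.1 Assumptions

Below, $c_0$ and $C_0$ are fixed positive constants.

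**Assumption B (Smoothness)** *We have $g_0\in\mathcal G$, $E\varepsilon^2\le C_0$ and $E|v|^3<\infty$. The error $v$ has a density $f$, not depending on $n$, that is positive and $s+3$ times continuously differentiable on an open interval containing $I$.*

For the relevance condition, let
$$\kappa(t)=\min\{1,\tau|t|\},\qquad m(t)=E[e^{it(\Pi-p)}]-E[e^{it\Pi}]E[e^{-itp}].$$

**Assumption R (Relevance)** *We have $|\Pi|\le C_0\tau$. For some $T_*\in(0,\infty]$, $|m(t)|\ge c_0\kappa(t)^2$ whenever $|t|\le T_*$.*

Near zero, $m(t)$ is approximately $t^2\mathrm{cov}(\Pi,p)$, so this extends the usual relevance condition to higher frequencies. Lemma 8.4 verifies it under the following version of the localization in Han (2012).

**Assumption L (Localization)** *For some $0<\delta<1/2$, $\Pi=n^{-\delta}\tilde\Pi$ and $p=n^{-\delta}\tilde p_n(z)$. The distribution of $\tilde\Pi$ is fixed, $|\tilde\Pi|\le C_0$, $|\tilde p_n|\le C_0$, and $|\mathrm{cov}(\tilde\Pi,\tilde p_n)|\ge c_0$. The tuning parameters are $\tau=\sup|p|$ and $T=n^{1/(2s+1)}$.*

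Assumption L imposes no smoothness on the reduced form and does not require $p$ to approximate it.

The last assumption says that $f$ has a jump or kink. A set $\mathcal T\subset\mathbb R$ is *thick* if, for some $\ell,\gamma>0$, its intersection with every interval of length $\ell$ has Lebesgue measure at least $\gamma$.

**Assumption K (Jump or kink)** *For some integer $1\le\beta\le s$:*

*(i) The distributional derivatives of $f$ up to order $\beta$ are finite signed measures, and $|\psi(t)|\le C_0\langle t\rangle^{-\beta}$.*

*(ii) Either $|\phi(t)|\ge c_0\langle t\rangle^{-\beta}$ for all $t$, or $f$ has compact support and this inequality holds on a thick set.*

Han (2012) assumes a density bounded away from zero on a compact support and a Lipschitz control function. If the support of $v$ is $[a,b]$ and $f$ is absolutely continuous on it, these conditions give Assumption K with $\beta=1$. Indeed, $f$ and $\lambda_0f$ have bounded variation, and
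$$it\phi(t)=f(b)e^{itb}-f(a)e^{ita}+o(1)\quad\text{as }|t|\to\infty.$$
The leading term is bounded away from zero on the thick set where $\cos(t(b-a))\le0$. Exponential errors ($\beta=1$) and Laplace errors ($\beta=2\le s$) also qualify when $\lambda_0$ is linear or belongs to $\mathcal G$. Normal errors do not.

## 5.2 Radius of the Confidence Set

**Theorem 5.1** *Suppose Assumptions A, B, R and K hold. For every integer $N\ge1$ there is a constant $C$, depending only on $(N,\alpha,s,C_g,I,f,c_0,C_0)$, such that*
$$\big\{E[\mathrm{rad}(\mathcal C_n)^2]\big\}^{1/2}\le C\left\{\frac1{\sqrt{n\tau^2}}+\sqrt{\frac Tn}+\min\{T,T_*\}^{-s}+\tau^N\right\}.$$

Recall $\rho_n$ from (1.1), and measure the error of the working first stage by $e_n=\min_{c}E|\Pi-p-c|$.

**Corollary 5.2** *Suppose Assumptions A, B, L and K hold.*

*(a) We have $\mathrm{rad}(\mathcal C_n)=O_p(\rho_n+n^{-s\delta})$. In particular, if $\delta\ge1/(2s+2)$, then $\mathrm{rad}(\mathcal C_n)=O_p(n^{\delta-1/2})$.*

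*(b) If the distribution of $\tilde\Pi$ has a nonzero absolutely continuous component, then $\mathrm{rad}(\mathcal C_n)=O_p(\rho_n+e_n^s)$. In particular, the radius is $O_p(\rho_n)$ if $e_n=O(n^{-1/(2s+1)})$.*

Assumption K is needed for these rates but not for consistency.

**Theorem 5.3** *Suppose Assumptions A, B and L hold. If $\phi\neq0$ almost everywhere, then $\mathrm{rad}(\mathcal C_n)=o_p(1)$. If $v$ is normal, then $\mathrm{rad}(\mathcal C_n)=O_p((\log n)^{-s/2})$.*

**Remarks:** 1. The quantity $n\tau^2$ has the order of the concentration parameter. Under the assumptions of Theorem 5.3, the set shrinks for every $\delta\in(0,1/2)$. The boundary $\delta=1/2$ is the same as in the linear model of Staiger and Stock (1997).

2. The same set attains all these rates. Its construction does not use $f$ or $\beta$.

3. The bounds carry over to estimation. If $\hat g\in\mathcal G$ satisfies $AR(\hat g)\le\inf_{\mathcal G}AR+1$, Theorem 4.1 gives $\Pr[\hat g\notin\mathcal C_n]\le2\alpha$ for every $\alpha$. Hence $\|\hat g-g_0\|_I$ obeys each stochastic order bound above.

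4. The condition in Corollary 5.2(b) follows from the rank condition of Han (2012). It holds if $z$ has a density and $\tilde\Pi$ is a continuously differentiable function of $z$ whose gradient is nonzero with positive probability.

5. Without such a condition, the term $n^{-s\delta}$ cannot be removed. If $z$ is binary and $\Pi=\tau z$, then $c\tau^s\cos(2\pi x/\tau)$ is a function of $v$. Adding it to $g_0$ gives an observationally equivalent function, which lies in $\mathcal G$ if $2g_0\in\mathcal G$ and $c$ is small.

## 5.3 Linear versus Nonparametric First Stage

Suppose $(z,\tilde\Pi)$ has a fixed distribution, $z$ lies in a known bounded set and has nonsingular variance, and $\mathrm{cov}(z,\tilde\Pi)\ne0$. Let $\hat\gamma$ be the least squares slope of $x$ on $z$ in an independent sample of size $n$. For $\delta<1/2$,
$$n^\delta\hat\gamma\to_p\mathrm{var}(z)^{-1}\mathrm{cov}(z,\tilde\Pi).$$
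So $p(z)=\hat\gamma'z$ satisfies Assumption L with probability approaching one, and computing it does not require knowledge of $\delta$.

Under the conditions of Corollary 5.2, this linear first stage recovers the whole function at the linear IV rate whenever $\delta\ge1/(2s+2)$. The true reduced form may be discontinuous or heterogeneous. A flexible first stage is useful when the linear correlation vanishes or the instruments are stronger. It is never needed for coverage.

# 6 Lower Bounds

The first bound is a benchmark obtained by standard arguments. It shows that observing the reduced form would not improve on $\rho_n$.

**Theorem 6.1** *Let $f$ be as in Assumption B, and let $\Pi=n^{-\delta}\tilde\Pi$ with $|\tilde\Pi|\le C_0$ and $\delta>0$. Consider models satisfying Assumption A with $\varepsilon=\lambda_0(v)+\eta$, where $\eta$ is standard normal and independent of $v$. There is $c>0$ such that, for all large $n$ and every estimator $\hat g$ based on $(y_j,x_j,z_j,\Pi_j)_{j\le n}$,*
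$$\sup_{g_0,\lambda_0\in\mathcal G}\Pr\big[\|\hat g-g_0\|_I\ge c\min\{1,\rho_n\}\big]\ge1/3.$$

When $f$ satisfies Assumption K, these models meet the conditions on $\varepsilon$ in Assumptions B and K with common constants. The upper bounds are therefore uniform over them, and $\rho_n$ is the minimax rate.

The second bound concerns smooth errors. Call a random set $\mathcal C\subset\mathcal G$ *honest* if it contains the structural function with probability at least $1-\alpha$ in every model satisfying Assumption A with $\Pi=\Pi_0(z)$ and $g_0\in\mathcal G$. The set $\mathcal C_n$ is honest.

**Theorem 6.2** *Suppose Assumption A holds, $z$ has no atoms, and $2g_0\in\mathcal G$. Suppose $v=v_0+\zeta_1+\zeta_2$, where $\zeta_1,\zeta_2$ are i.i.d. with a fixed density $f_\zeta$ and are independent of $(\varepsilon,v_0)$. The reduced form is arbitrary and may depend on $n$. For each $\alpha'>\alpha$ there is $c>0$ such that, for all large $n$, every honest $\mathcal C$ satisfies the following.*

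*(a) If $f_\zeta$ has integrable weak derivatives up to order $r\ge2$, then $\Pr[\mathrm{rad}(\mathcal C)\ge cn^{-s/r}]\ge1-\alpha'$.*

*(b) If $f_\zeta$ is normal, then $\Pr[\mathrm{rad}(\mathcal C)\ge c(\log n)^{-s/2}]\ge1-\alpha'$.*

Part (b) covers every nonsingular bivariate normal $(\varepsilon,v)$, so the logarithmic rate in Theorem 5.3 is optimal. Part (a), applied to gamma errors with a large shape parameter, shows that the restriction $\beta\le s$ in Assumption K cannot simply be dropped.

As in Dufour (1997), the proof finds an unidentified model close to the truth. Here the instrument need not be weak in that model. Part of the smooth error is moved into the reduced form, which is then placed on a fine lattice. The data barely change, but a periodic component of $g_0$ becomes indistinguishable from a component of the control function.

# 7 Conclusions

With an independent instrument, the nonparametric triangular model admits finite-sample Anderson–Rubin inference that is robust to weak instruments and to any error in the working first stage. For scalar $x$ and under the conditions of Section 5, the cost depends on the reduced-form error. With a jump or kink in its density, the known-first-stage rate is attainable. With jointly normal errors and a continuous instrument, the best honest rate is logarithmic.

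The rate results do not cover vector $x$ or fixed-strength instruments ($\delta=0$), although the coverage result does. We have not determined the sharp rate for $\beta>s$. Less conservative critical values and efficient computation of projections of $\mathcal C_n$ would be useful in applications.

# 8 Appendix

In Sections 8.1–8.3, $c$ and $C$ are positive constants that may change between uses and depend only on the quantities listed in Theorem 5.1. We write $\widehat F(t)=\int e^{itu}F(u)\,du$ and $\|F\|_{H^l}=\|\langle\cdot\rangle^l\widehat F\|_2$. For $g\in\mathcal G$, put $d=g_0-g$.

## 8.1 The Population Determinant

Assume $|\Pi|\le C_0\tau$. Let $(\Pi_1,p_1)$ and $(\Pi_2,p_2)$ be independent copies of $(\Pi,p)$, independent of $v$. Set
$$b_1=\Pi_1+\Pi_2-p_2,\qquad b_2=\Pi_1+\Pi_2-p_1.$$
Using oriented integrals, define
$$\mathcal A[F(a,b)]=\frac1{2\tau^2}E\int_{\Pi_2}^{\Pi_1}\!\int_{b_2}^{b_1}F(a,b)\,db\,da.$$
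This is integration against a signed measure of total variation at most $2C_0$, supported on $|a|,|b|\le C\tau$. Let
$$J_d(u)=\mathcal A[f(u-b)d'(u-b+a)],\qquad \tilde m(t)=\mathcal A[e^{it(b-a)}].$$
Then $\|\widehat{J_d}\|_\infty\le\|J_d\|_1\le C$.

For $t\neq0$, the instruments in (5.1) have the same span as the entries of the row vector
$$h_t=\Big(e^{it(x-p)},\ \frac{e^{itx}-e^{it(x-p)}}{\kappa(t)}\Big).$$
These entries have moduli at most $1$ and $2$. Define the $2\times2$ matrix $M_g(t)=E[(1,\,y-g(x))'h_t]$.

**Lemma 8.1** *Under Assumptions A and B, for $t\ne0$,*
$$\det M_g(t)=\frac{it\tau^2}{\kappa(t)}\phi(t)\widehat{J_d}(t),\qquad\tilde m(t)=\frac{m(t)}{\tau^2t^2}.$$
*Also, $\tilde m(0)=\mathrm{cov}(\Pi,p)/\tau^2$.*

**Proof of Lemma 8.1:** Since $y-g(x)=\varepsilon+d(x)$,
$$\kappa(t)\det M_g(t)=E[e^{it(x-p)}]E[(\varepsilon+d(x))e^{itx}]-E[e^{itx}]E[(\varepsilon+d(x))e^{it(x-p)}].$$
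The terms in $\varepsilon$ cancel by independence. What remains is
$$\phi(t)E\big[\{d(v+\Pi_1)-d(v+\Pi_2)\}e^{it(v+b_1)}\big].$$
By exchanging the two copies, the last expectation equals
$$\tfrac12E\big[\{d(v+\Pi_1)-d(v+\Pi_2)\}\{e^{it(v+b_1)}-e^{it(v+b_2)}\}\big].$$
Writing each difference as the integral of a derivative gives $it\tau^2\widehat{J_d}(t)$.

In the same way, $\tau^2t^2\tilde m(t)=E[(e^{-it\Pi_1}-e^{-it\Pi_2})e^{itb_1}]=m(t)$. The value at zero follows from $b_1-b_2=p_1-p_2$. □

We will use the weight $q(t)=\langle t\rangle^{-1}+\tau^2\langle t\rangle$. It satisfies
$$q(t)\le\sqrt2\,q(u)\langle t-u\rangle,\qquad\frac{1+\tau^2t^2}{\langle t\rangle}\le q(t)\le\frac2{\langle t\rangle}+\tau^2|t|,\qquad\frac{t^2\tau^4}{\kappa(t)^2}W(t)\ge c\,q(t)^2. \tag{8.1}$$
The first bound follows from $\langle t\rangle\le\sqrt2\langle u\rangle\langle t-u\rangle$ and its counterpart with $t$ and $u$ exchanged. The last follows from $t^2\tau^2/\kappa(t)^2=\max\{1,\tau^2t^2\}$ and $\tau^2W(t)=q(t)/\langle t\rangle$.

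## 8.2 Key Lemmas for the Rate of Convergence

The first lemma shows that acceptance by the test forces $\widehat{J_d}$ to be small. Let $\Gamma$ be a positive function such that
$$|\phi(t)|+|\psi(t)|+\sup_{g\in\mathcal G,\,b\in\mathbb R}|E[d(v+b)e^{itv}]|\le C\,\Gamma(t). \tag{8.2}$$
We can always take $\Gamma=1$. Under Assumption K(i) we can take $\Gamma(t)=\langle t\rangle^{-\beta}$. Indeed, since $\beta\le s$, the Leibniz rule shows that the $\beta$th derivative of $d(\cdot+b)f$ is a measure of total variation at most $C$.

**Lemma 8.2** *Suppose Assumptions A and B hold and $|\Pi|\le C_0\tau$. Then*
$$E\sup_{g\in\mathcal C_n}\int_{-T}^T\frac{|\phi|^2}{\Gamma^2}|\widehat{J_d}|^2q^2\,dt\le C\,\frac{\tau^{-2}+T}{n}.$$

**Proof of Lemma 8.2:** Let $\sigma(\cdot)$ denote the smaller singular value of a $2\times2$ matrix. Conditioning on $(z,\Pi)$ and using (8.2) gives $\|M_g(t)\|\le C\Gamma(t)$. Thus $\sigma(M_g(t))\ge|\det M_g(t)|/(C\Gamma(t))$. By Lemma 8.1 and (8.1),
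$$\frac{|\phi|^2}{\Gamma^2}|\widehat{J_d}|^2q^2\le C\sigma(M_g)^2W.$$
Since $\int_{-T}^TW\le2T+\pi\tau^{-2}$, it suffices to prove
$$E\sup_{g\in\mathcal C_n}\int\sigma(M_g(t))^2w(dt)\le C/n. \tag{8.3}$$

Let $\tilde H_t$ be the matrix whose rows are the sample values of $h_t$, and let $M_{n,g}(t)=n^{-1}B_g'\tilde H_t$. Take a unit vector $c_*$ attaining the minimum in $R_g^2(t)$. Since $\tilde H_t^*=\tilde H_t^*P_t$ and $\|\tilde H_t\|^2\le5n$,
$$\sigma(M_{n,g}(t))^2\le n^{-2}\|\tilde H_t^*P_tB_gc_*\|^2\le CR_g^2(t)\Big(1+\frac1n\sum_j\varepsilon_j^2\Big).$$
On $\mathcal C_n$ we have $\int R_g^2\,dw\le2/(\alpha(n-1))$. This proves (8.3) with $M_{n,g}$ in place of $M_g$.

It remains to compare the two matrices. Let $\mathbb E_n$ denote the sample mean and write
$$d(x)=d(0)+\int d'(u)\big[1\{0<u<x\}-1\{x<u<0\}\big]du.$$
For each $t$, Minkowski's inequality gives
$$\Big\{E\sup_{g\in\mathcal G}\|(\mathbb E_n-E)[d(x)h_t]\|^2\Big\}^{1/2}\le\frac C{\sqrt n}\Big(1+\int\Pr[|x|>|u|]^{1/2}du\Big)\le\frac C{\sqrt n},$$
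because $E|x|^3\le C$. The terms $(\mathbb E_n-E)h_t$ and $(\mathbb E_n-E)[\varepsilon h_t]$ have second moments at most $C/n$. Hence $E\sup_g\|M_{n,g}(t)-M_g(t)\|^2\le C/n$ for each $t$. Integrating over $t$ and using $\sigma(M_g)\le\sigma(M_{n,g})+\|M_{n,g}-M_g\|$ proves (8.3). □

The determinant contains the decaying factor $\phi$, as in a deconvolution problem. The smaller singular value divides it by the norm of the matrix, and under Assumption K that norm decays equally fast. This is why no ill-posedness appears in Theorem 5.1.

The second lemma recovers $d$ from $J_d$. Define
$$\mathcal N_S(d)^2=\int_{-S}^S|\widehat{J_d}|^2q^2\,dt.$$

**Lemma 8.3** *Under Assumptions B and R, for every $g\in\mathcal G$ and every finite $S\in(0,T_*]$,*
$$\|d\|_I\le C\{\mathcal N_S(d)+S^{-s}+\tau^N\}.$$

**Proof of Lemma 8.3:** Since $d$ is bounded, we may assume that $S\ge1$ and that $\tau$ is below any given positive constant. Choose compact intervals $I=I_0\subset I_1\subset\dots\subset I_N$, each in the interior of the next, within the open interval of Assumption B. We prove
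$$\|d\|_{I_0}\le C\{\mathcal N_S(d)+S^{-s}+\tau\|d\|_{I_1}\}. \tag{8.4}$$
The same argument applies to each consecutive pair of intervals. Iterating and using $\|d\|_{I_N}\le C$ then proves the lemma.

*Step 1: Localization.* Let $\chi$ be infinitely differentiable, equal to one on $I_0$, and supported in the interior of $I_1$. Put $D=\chi d'$ and $\theta=\chi/f$, extended by zero. Then
$$\theta(u)J_d(u)=\mathcal A[D(u-b+a)]+\mathcal R(u),$$
where
$$\mathcal R(u)=\mathcal A[Q(u,a,b)d'(u-b+a)],\qquad Q(u,a,b)=\theta(u)f(u-b)-\chi(u-b+a).$$
Taking Fourier transforms,
$$\tilde m\widehat D=\widehat{\theta J_d}-\widehat{\mathcal R}. \tag{8.5}$$

For small $\tau$ and $|a|,|b|\le C\tau$, the function $Q$ has bounded derivatives up to order two, and it vanishes for $u$ outside a fixed compact subset of the interior of $I_1$. Since $Q(u,0,0)=0$ for all $u$, we have $|Q|+|\partial_uQ|\le C\tau$.

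*Step 2: The remainder.* Let $d_1$ be $d$ minus its mean on $I_1$, so that $d_1'=d'$. In this step $d_1$ is evaluated at $u-b+a$, which lies in $I_1$ wherever the coefficient multiplying it is nonzero. From $Qd_1'=\partial_u(Qd_1)-(\partial_uQ)d_1$ we obtain
$$\|\mathcal R\|_{H^{-1}}\le C\tau\|d\|_{I_1}.$$

To bound $\mathcal R'$, first integrate by parts in $a$:
$$2\tau^2\mathcal R=E\left\{\Big[\int_{b_2}^{b_1}Qd_1\,db\Big]_{a=\Pi_2}^{a=\Pi_1}-\int_{\Pi_2}^{\Pi_1}\!\int_{b_2}^{b_1}(\partial_aQ)d_1\,db\,da\right\}.$$
For $F=Q$ or $F=\partial_aQ$, integration by parts in $b$ gives
$$\partial_u\int_{b_2}^{b_1}Fd_1\,db=\int_{b_2}^{b_1}(\partial_uF+\partial_bF)d_1\,db-\big[Fd_1\big]_{b=b_2}^{b=b_1}.$$
The $L^2(du)$ norm of this expression is at most $C(\tau+\sup|F|)\|d\|_{I_1}$. For $F=Q$, this is at most $C\tau\|d\|_{I_1}$. For $F=\partial_aQ$, it is at most $C\|d\|_{I_1}$, and the integral over $a$ supplies a factor $C\tau$. Therefore $\tau^2\|\mathcal R'\|_2\le C\tau\|d\|_{I_1}$. By (8.1),
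$$\|q\widehat{\mathcal R}\|_2\le C\tau\|d\|_{I_1}. \tag{8.6}$$

*Step 3: Multiplication by $\theta$.* We have $\widehat{\theta J_d}=(2\pi)^{-1}\widehat\theta*\widehat{J_d}$ and $|\widehat\theta(t)|\le C\langle t\rangle^{-s-3}$. Split $\widehat{J_d}$ into its restrictions to $[-S,S]$ and to the complement.

By (8.1) and Young's inequality, the first part contributes at most $C\|\langle\cdot\rangle\widehat\theta\|_1\mathcal N_S(d)$ to the $q$-weighted $L^2$ norm. Since $\widehat{J_d}$ is bounded, the second part contributes at most $CS^{-s-2}$ at each $|t|\le S/2$. Also $\int_{|t|\le S/2}q^2\le CS^3$. Hence
$$\Big(\int_{|t|\le S/2}|\widehat{\theta J_d}|^2q^2\Big)^{1/2}\le C\{\mathcal N_S(d)+S^{-s}\}. \tag{8.7}$$

*Step 4: Inversion.* Assumption R, Lemma 8.1 and (8.1) imply $|\tilde m(t)|q(t)\ge c_0\langle t\rangle^{-1}$ for $0<|t|\le S$. So (8.5)–(8.7) bound the $L^2$ norm of $\langle t\rangle^{-1}\widehat D(t)$ on $|t|\le S/2$ by the right side of (8.4). On $|t|>S/2$, that norm is at most $CS^{-s}\|D\|_{H^{s-1}}\le CS^{-s}$. Thus $\|D\|_{H^{-1}}$ is bounded by the right side of (8.4).

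Finally, let $d_0$ be $d$ minus its mean on $I_0$, and let $G(u)=\int_{I_0\cap(-\infty,u]}d_0$. Then $G$ vanishes outside $I_0$ and $\|G\|_{H^1}\le C\|d\|_{I_0}$. Therefore
$$\|d\|_{I_0}^2=-\int DG\le C\|D\|_{H^{-1}}\|d\|_{I_0},$$
which proves (8.4). □

**Lemma 8.4** *Under Assumption L, $\tau\asymp n^{-\delta}$, and Assumption R holds for large $n$, with suitable constants, for some $T_*\asymp n^\delta$. If the distribution of $\tilde\Pi$ has a nonzero absolutely continuous component, Assumption R also holds with $T_*=c'/e_n$, with constants depending on that distribution.*

**Proof of Lemma 8.4:** The covariance bound keeps $\sup|\tilde p_n|$ away from zero, so $\tau\asymp n^{-\delta}$. By Lemma 8.1, $|\tilde m(0)|\ge c$. The support and variation bounds on $\mathcal A$ give $|\tilde m(t)-\tilde m(0)|\le C\tau|t|$. This proves the inequality in Assumption R for $|t|\le c_1/\tau$, for some $c_1>0$.

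With an absolutely continuous component, the Riemann–Lebesgue lemma and continuity give $c_2>0$ such that $1-|E[e^{it\Pi}]|^2\ge c_2$ for all $|t|\ge c_1/\tau$. Adding a constant to $p$ does not change $|m|$. Choosing the constant that defines $e_n$, and comparing $p$ with $\Pi$ in both terms of $m$, we get
$$|m(t)|\ge1-|E[e^{it\Pi}]|^2-2|t|e_n\ge c_2/2$$
for $c_1/\tau\le|t|\le c_2/(4e_n)$. □

## 8.3 Proofs of the Rate of Convergence (Section 5.2)

We use the Logvinenko–Sereda theorem (see Kovrijkine (2001)): *for every thick set $\mathcal T$ and every compact interval, there is a constant $C$ such that $\int_{\mathbb R}|\widehat F|^2\le C\int_{\mathcal T}|\widehat F|^2$ for all $F\in L^2$ supported in that interval.*

**Proof of Theorem 5.1:** Take $\Gamma(t)=\langle t\rangle^{-\beta}$. We claim that
$$\mathcal N_{T/2}(d)^2\le C\int_{-T}^T\frac{|\phi|^2}{\Gamma^2}|\widehat{J_d}|^2q^2\,dt+CT^{-2s}. \tag{8.8}$$
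This is immediate in the first case of Assumption K(ii).

In the second case, let $\mathcal T$ be the thick set, and note that $J_d$ is supported in a fixed compact interval. Fix a nonnegative Schwartz function $\vartheta$ with $\vartheta\ge1$ on $[-1,1]$ and with compactly supported inverse Fourier transform. Put $q_T=(q1_{[-T/2,T/2]})*\vartheta$. By (8.1) and the rapid decay of $\vartheta$,
$$q_T\ge cq\ \text{ on }[-T/2,T/2],\qquad q_T\le Cq\ \text{ on }\mathbb R,\qquad\int_{|t|>T}q_T^2\le CT^{-2s}.$$
The product $q_T\widehat{J_d}$ is the Fourier transform of an $L^2$ function supported in a fixed compact interval. Therefore
$$\mathcal N_{T/2}(d)^2\le C\int_{\mathbb R}|q_T\widehat{J_d}|^2\le C\int_{\mathcal T}|q_T\widehat{J_d}|^2\le C\int_{\mathcal T\cap[-T,T]}|\widehat{J_d}|^2q^2+CT^{-2s}.$$
Since $|\phi|\ge c_0\Gamma$ on $\mathcal T$, this proves (8.8).

The theorem follows from (8.8), Lemma 8.2, and Lemma 8.3 with $S=\min\{T/2,T_*\}$. □

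**Proof of Corollary 5.2:** Apply Theorem 5.1 and Lemma 8.4 with $N\ge1/\delta$. If $\delta\ge1/(2s+2)$, both $n^{-s\delta}$ and $n^{-s/(2s+1)}$ are at most $n^{\delta-1/2}$. □

**Proof of Theorem 5.3:** Lemma 8.2 with $\Gamma=1$ gives
$$Z_n:=\sup_{g\in\mathcal C_n}\int_{-T}^T|\phi\widehat{J_d}|^2q^2=O_p(\rho_n^2).$$
Fix $S$ and $\epsilon>0$. Since $|\widehat{J_d}|\le C$ and $q(t)\le2\langle t\rangle$, for large $n$,
$$\sup_{g\in\mathcal C_n}\mathcal N_S(d)^2\le\epsilon^{-2}Z_n+C\langle S\rangle^2\,\mathrm{Leb}\{|t|\le S:|\phi(t)|<\epsilon\}.$$
Apply Lemmas 8.3 and 8.4. Letting $n\to\infty$, then $\epsilon\to0$, and then $S\to\infty$ proves consistency.

If $v$ is normal, take $S=c_1\sqrt{\log n}$. Then $\sup_{\mathcal C_n}\mathcal N_S(d)=O_p(\rho_nn^{c_1^2\mathrm{var}(v)/2})$, which is polynomially small if $c_1$ is small. Lemma 8.3 gives the stated rate. □

## 8.4 Proofs of the Lower Bounds (Sections 4.2 and 6)

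**Proof of Theorem 6.1:** It suffices to treat the two terms of $\rho_n$ separately.

First compare $(g_0,\lambda_0)=(0,0)$ with $(b_n\sin,-b_n\sin)$, where $b_n=c_1\min\{1,n^{\delta-1/2}\}$. The conditional means of $y$ differ by at most $b_n|\Pi|$. The Kullback–Leibler divergence between the samples is therefore at most $c_1^2C_0^2/2$. For small $c_1$, the total variation distance is at most $1/3$, so every test between the two models errs with probability at least $1/3$ under one of them. The structural functions are at distance $b_n\|\sin\|_I$.

For the second term, which is the rate of Stone (1982), set $\lambda_0=0$. Divide $I$ into $K=\lceil n^{1/(2s+1)}\rceil$ equal cells. On each cell place a rescaled copy of a fixed smooth, compactly supported, mean-zero bump, with height $c_2K^{-s}$. By the Varshamov–Gilbert bound, at least $2^{K/8}$ sums of these bumps are pairwise separated by a constant times $K^{-s}$ in $\|\cdot\|_I$. They lie in $\mathcal G$ if $c_2$ is small. The density of $x$ is bounded on $I$ for large $n$, so their pairwise divergences are at most $Cc_2^2nK^{-2s}\le Cc_2^2K$. For small $c_2$, Fano's inequality gives an error probability of at least $1/3$; see Tsybakov (2009, Chapter 2). □

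The remaining proofs use the fact that a sufficiently irregular function of $z$ looks random in a finite sample. Randomized step functions are used in a similar way by Robins and Ritov (1997).

**Lemma 8.5** *Let $(z,\Pi,\varepsilon,v)$ have any law $\mathbb P$ under which $z$ has no atoms, and let $\mathsf K(\cdot|z,\Pi)$ be the conditional law of $(\varepsilon,v)$. Then $\mathbb P^n$ is a total variation limit of mixtures of laws $\mathbb Q^n$ such that, under each $\mathbb Q$, $\Pi$ is a function of $z$ and $(\varepsilon,v)$ is drawn from $\mathsf K(\cdot|z,\Pi)$. In each mixture, the average of $\mathbb Q$ is $\mathbb P$.*

**Proof of Lemma 8.5:** Represent $\Pi$ as $F(z,u)$, with $u$ uniform and independent of $z$. Partition the range of $z$ into $K$ cells of equal probability. Draw independent uniforms $u_1,\dots,u_K$, and let $\Pi_0(z)=F(z,u_l)$ on cell $l$. This defines a random law $\mathbb Q$ with average $\mathbb P$. Given that $z_1,\dots,z_n$ fall in distinct cells, the mixture of the laws $\mathbb Q^n$ agrees with $\mathbb P^n$. The complementary event has probability at most $n^2/K$. □

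**Proof of Proposition 4.2:** We hide $\varepsilon$ in a small perturbation of $x$, in the spirit of Shah and Peters (2020). Draw $(y,x,z)$ from the given distribution and set $\varepsilon=y-g(x)$. For $h>0$ and an independent symmetric random sign $\varsigma$, put
$$\Pi=x,\qquad v_h=h\varsigma(2+\arctan\varepsilon),\qquad x_h=\Pi+v_h,\qquad y_h=g(x_h)+\varepsilon.$$
Here $v_h$ is symmetric given $(z,\Pi)$, and $\varepsilon$ is a function of $v_h$. Almost every law $\mathbb Q$ supplied by Lemma 8.5 therefore satisfies (2.2). It follows that the test rejects with probability at most $\alpha$ under the law of $(y_h,x_h,z)$.

Given $(\varepsilon,z)$, the variable $x$ has a density. By continuity of translation in $L^1$ and dominated convergence, $(\varepsilon,x_h,z)$ converges to $(\varepsilon,x,z)$ in total variation as $h\to0$. Hence $(y_h,x_h,z)$ converges to $(y,x,z)$ in total variation, and the claim follows. □

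**Proof of Theorem 6.2:** Suppose $f_\zeta$ has $r\ge2$ integrable weak derivatives, and put
$$K_r=\sum_{l=0}^r\binom rl\|f_\zeta^{(l)}\|_1\|f_\zeta^{(r-l)}\|_1.$$
For $\omega\ge1$, let $d_\omega(u)=\tfrac12C_g\omega^{-s}\cos(\omega u)$, so that $g_0+d_\omega\in\mathcal G$. We show that every honest set satisfies
$$\Pr[g_0+d_\omega\in\mathcal C]\ge1-\alpha-n\epsilon,\qquad\epsilon=4K_r\omega^{-r}. \tag{8.9}$$
We may assume $\epsilon<1$.

Let $h=2\pi/\omega$. For a continuous integrable $F$ with $r$ integrable weak derivatives, Poisson summation gives
$$\Big|h\sum_{a\in h\mathbb Z}F(a)-\int F\Big|\le\sum_{l\neq0}|\widehat F(l\omega)|\le4\omega^{-r}\|F^{(r)}\|_1.$$
Apply this to $F(a)=f_\zeta(a-b)f_\zeta(u-a)$ and integrate over $u$. For every $b$,
$$\int\Big|h\sum_{a\in h\mathbb Z}f_\zeta(a-b)f_\zeta(u-a)-(f_\zeta*f_\zeta)(u-b)\Big|du\le\epsilon. \tag{8.10}$$
In particular, $Z(b)=h\sum_{a\in h\mathbb Z}f_\zeta(a-b)$ satisfies $|Z(b)-1|\le\epsilon$.

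Given $z$ and $\Pi=b$, draw $\Pi^\dagger\in h\mathbb Z$ with probabilities $hf_\zeta(a-b)/Z(b)$. Draw $(\varepsilon,v_0,\zeta_2)$ independently of $(z,\Pi,\Pi^\dagger)$, and set
$$v^\dagger=v_0+\zeta_2,\qquad x^\dagger=\Pi^\dagger+v^\dagger,\qquad y^\dagger=g_0(x^\dagger)+\varepsilon.$$
By (8.10), the conditional densities of $\Pi^\dagger+\zeta_2$ and $\Pi+\zeta_1+\zeta_2$, given $(z,\Pi,\varepsilon,v_0)$, are within $2\epsilon$ in $L^1$. Samples of size $n$ from $(y^\dagger,x^\dagger,z)$ and from $(y,x,z)$ are therefore within $n\epsilon$ in total variation.

Since $d_\omega$ has period $h$, we have $d_\omega(x^\dagger)=d_\omega(v^\dagger)$. Thus
$$y^\dagger=(g_0+d_\omega)(x^\dagger)+\varepsilon^\dagger,\qquad\varepsilon^\dagger=\varepsilon-d_\omega(v^\dagger),$$
and $(\varepsilon^\dagger,v^\dagger)$ is independent of $(z,\Pi^\dagger)$. By honesty and Lemma 8.5, $\mathcal C$ contains $g_0+d_\omega$ with probability at least $1-\alpha$ under this model. This proves (8.9).

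For large $\omega$, $\|d_\omega\|_I\ge c\omega^{-s}$. Part (a) follows by taking $\omega=\{4nK_r/(\alpha'-\alpha)\}^{1/r}$.

For (b), let $\sigma_\zeta^2$ be the variance of $\zeta_1$. The $l$th Hermite polynomial has second moment $l!$ under the standard normal law, so $\|f_\zeta^{(l)}\|_1\le\sqrt{l!}\,\sigma_\zeta^{-l}$. Hence $K_r\le(2\sqrt r/\sigma_\zeta)^r$ for every $r$. Take $r=\lceil\log n\rceil$ and $\omega=2e^2\sqrt r/\sigma_\zeta$. Then $n\epsilon\le4/n$ and $\omega^{-s}\asymp(\log n)^{-s/2}$. □
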